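# The Distribution Free Newsboy with Random Yield: How Far the Gallego–Moon Bound Can Be Improved

Claude

*Autonomous unpublished manuscript*

We study the newsboy problem in which the demand, known only through its mean $\mu$ and variance $\sigma^2$, is independent of a random yield with a known distribution of finite variance. Let $S$ be Scarf's cost without yield risk and $N$ the newsboy cost without demand risk. For additive yield errors, no order has a worst-case cost below $(\sqrt3/2)(N^2+S^2)^{1/2}$, and this constant is sharp. If the error has a log-concave density, a closed form order guarantees $(N^2+S^2)^{1/2}$. For arbitrary additive errors, conditioning on the yield gives the minimax cost within the sharp factor $1.1996\ldots$. We also treat log-concave proportional yields. For binomial yields we come within a factor $2+1/(2\sigma^2)$ of the minimax cost for all parameter values, whereas the Gallego–Moon order can miss it by an unbounded factor.

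Key words: inventory, newsboy problem, random yield, minimax, log-concavity

## INTRODUCTION

A newsboy with an unreliable supplier faces two risks. The distribution of the yield can often be estimated from production records, while for the demand there may be no more than a mean and a variance. The cost of an order is the expected profit lost through shortages and leftovers. The minimax order makes this cost as small as possible against the worst distribution of the demand.

Scarf[1] solved the problem with perfect yield. Gallego and Moon[2] treated binomial yields by applying Scarf's bound to the difference between demand and yield, which amounts to adding the two variances. Their model was later extended to shortage penalties[3] and to balking[4]. They observed that adding variances discards information, but set aside the alternative of conditioning on the yield, on the ground that it gives a larger bound. That comparison goes the other way, by Jensen's inequality.

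This paper asks how much the discarded information is worth. Our main tool is a new bound on the expected shortage. When the yield has a log-concave density, it is never larger than the Gallego–Moon bound and never more than twice the true worst case. We obtain four further results.

1. **Additive errors.** The minimax cost is at least $(\sqrt3/2)(N^2+S^2)^{1/2}$. For log-concave errors, an explicit order costs at most $(N^2+S^2)^{1/2}$.
2. **Conditioning.** For any additive error, the optimized conditional bound is at most $\kappa=1.1996\ldots$ times the minimax cost, where $\kappa\tanh\kappa=1$.
3. **Proportional yields.** For log-concave yield rates, and under Scarf's condition for a non-negative profit, our optimized bound is at most $\sqrt2$ times the minimax cost.
4. **Binomial yields.** Our bound is within a factor $2+1/(2\sigma^2)$ of the worst case at every order quantity. We also find an order that is asymptotically minimax as the yield variance grows. In that limit, the largest factor lost by the Gallego–Moon order grows like $[r/(8\ln r)]^{1/2}$ with the ratio $r$ of mark-up to discount.

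Examples show that the constants $2$, $\sqrt3/2$, $\kappa$ and $\sqrt2$ in these bounds cannot be improved.

The closest earlier result that we know is Gallego's[5] distribution free bound for $(Q,r)$ policies, which also combines two costs as the root of a sum of squares. There the inventory position is uniform, and our inequality (8) for uniform errors is essentially his estimate. For a given discrete yield, the worst case can be computed numerically by conic programming[6], and Popescu[7] gives conditions for a two-point worst case. These methods do not give the formulae or the constants above. Random yield has also been studied with mean absolute deviation and range information[8], and with Wasserstein ambiguity and a regret criterion[9].

The next section proves the shortage bound. The following four sections take up the four results in turn.

## A NEW BOUND ON THE EXPECTED SHORTAGE

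We use the following notation.

| | |
|---|---|
| $m>0,\ d>0$ | the mark-up and the discount, with $\varepsilon=d/(m+d)$, |
| $D$ | the demand, with mean $\mu>0$ and variance $\sigma^2>0$, |
| $Y$ | the yield, independent of $D$ and of finite variance, |
| $X=D-\mu$ | the demand error, |
| $Z=EY-Y$ | the yield error, |
| $y=EY-\mu$ | the safety stock. |

Suppose that the newsboy pays $\hat c$ per unit of expected yield, sells at $\hat c(1+m)$ and salvages at $\hat c(1-d)$. The expected profit is $\hat c\{m\mu-E\ell(D-Y)\}$, where
$$\ell(x)=mx^++d(-x)^+=(m+d)(x^+-\varepsilon x).$$
The worst-case shortage and the worst-case cost are
$$v(y)=\sup_X E(X+Z-y)^+,\qquad V(y)=(m+d)v(y)+dy. \tag{1}$$
As in the random yield section of [2], the supremum is over all distributions on the real line with mean zero and variance $\sigma^2$. Remark 2 discusses non-negative demand. The Gallego–Moon bound is
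$$v(y)\le \tfrac12\{[\sigma^2+\operatorname{Var}Z+y^2]^{1/2}-y\}. \tag{2}$$

Let $z(u)$ be the $(1-u)$-quantile of $Z$, and put
$$L(u)=\int_0^u z(t)\,dt,\qquad w(u)=u(1-u),\qquad \psi(u)=\frac{L(u)^2}{w(u)},$$
with $\psi(0)=\psi(1)=0$. The function $L$ is concave and vanishes at $0$ and $1$. For every integrable $Z$ it satisfies the standard relations[10]
$$E(Z-y)^+=\max_{0\le u\le1}\{L(u)-uy\},\qquad L(u)=\inf_y\{E(Z-y)^++uy\}. \tag{3}$$
In particular, $E[Z\mathbf 1_A]\le L(P(A))$ for every event $A$. The quantity $\psi(u)$ is the variance between the two groups formed by splitting the distribution at $z(u)$, which is the clustering criterion of Hartigan[11]. Thus $\psi\le\operatorname{Var}Z$.

Our bounds on $v$ and $V$ have the form
$$b(y,s)=\max_{0\le u\le1}\{[L(u)^2+s\,w(u)]^{1/2}-uy\},\qquad B(y,s)=(m+d)b(y,s)+dy. \tag{4}$$
Since $\psi\le\operatorname{Var}Z$ and
$$\max_{0\le u\le 1}\{[s\,w(u)]^{1/2}-uy\}=\tfrac12\{[s+y^2]^{1/2}-y\}, \tag{5}$$
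the quantity $b(y,\sigma^2)$ never exceeds the right side of (2). We compare it with $v$ through three lemmas. Let $\hat\psi$ be the least concave majorant of $\psi$.

**Lemma 1**

For every $Z$,
$$v(y)\le\sup_{0\le u\le1}\{[w(u)(\sigma^2+\hat\psi(u))]^{1/2}-uy\}.$$

*Proof*

Let $J$ be the indicator of $\{X+Z>y\}$, and put $u=EJ$ and $U=E[J\mid X]$. Then
$$E[XJ]=E[XU]\le\sigma(\operatorname{Var}U)^{1/2}.$$
Independence gives $E[ZJ\mid X]\le L(U)$. By the Cauchy–Schwarz and Jensen inequalities,
$$E[ZJ]\le E\{[w(U)\psi(U)]^{1/2}\}\le[Ew(U)]^{1/2}\,\hat\psi(u)^{1/2}.$$
Now $\operatorname{Var}U+Ew(U)=w(u)$. Adding the two estimates and using the Cauchy–Schwarz inequality again gives
$$E[(X+Z)J]\le[w(u)(\sigma^2+\hat\psi(u))]^{1/2}.$$
Subtract $uy$ from both sides. ∎

We call $Y$ *discrete log-concave* if it has positive probabilities on finitely many consecutive integers, and these satisfy $p_k^2\ge p_{k-1}p_{k+1}$. Binomial yields are of this kind.

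**Lemma 2**

If $Y$ has a log-concave density, then $\hat\psi=\psi$. If $Y$ is discrete log-concave, then $\hat\psi\le\psi+\frac14$.

*Proof*

In the first case, $z=z(u)$ is continuous and decreasing on $(0,1)$. Differentiating $\psi=L^2/u+L^2/(1-u)$ gives
$$\psi'=\Big(\frac{L}{1-u}+z\Big)^2-\Big(\frac Lu-z\Big)^2=\big(E[z-Z\mid Z<z]\big)^2-\big(E[Z-z\mid Z>z]\big)^2.$$
A variable with a log-concave density has a non-increasing mean residual life[12]. Apply this to $-Z$ and to $Z$. As $u$ increases, the first conditional mean cannot increase and the second cannot decrease. Hence $\psi$ is concave on $(0,1)$. Being non-negative, it is also concave on $[0,1]$.

In the second case, let $Z$ take the values $z_1>\dots>z_n$ with probabilities $p_1,\dots,p_n$. Put
$$u_k=p_1+\dots+p_k,\qquad \alpha_k=E(Z-z_k)^+=\sum_{j<k}u_j,\qquad \beta_k=E(z_k-Z)^+=\alpha_k+z_k.$$
On $[u_{k-1},u_k]$ we have $L(u)=\alpha_k+z_ku=\beta_k-z_k(1-u)$, so
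$$\psi(u)=\frac{\alpha_k^2}{u}+\frac{\beta_k^2}{1-u}-z_k^2 .$$
Terms containing $\alpha_1=0$ or $\beta_n=0$ are read as zero. Thus $\psi$ is convex on this interval, and its chord has slope
$$\frac{\beta_k^2}{(1-u_{k-1})(1-u_k)}-\frac{\alpha_k^2}{u_{k-1}u_k}. \tag{6}$$

By log-concavity, each ratio $p_{k-j}/p_k$ is non-decreasing in $k$. So are $u_k/p_k$ and $t_k=u_{k-1}/u_k$. For $k\ge2$, it follows that
$$\alpha_k/u_{k-1}=1+t_{k-1}+t_{k-1}t_{k-2}+\cdots$$
is non-decreasing in $k$ and at most $1/(1-t_k)$. The second fraction in (6) equals $t_k(\alpha_k/u_{k-1})^2$, and so is non-decreasing. The same argument for $-Z$ shows that the first fraction is non-increasing. The chords therefore form a concave majorant of $\psi$.

On $[u_{k-1},u_k]$, the chord of $\alpha_k^2/u$ exceeds that function by at most
$$\alpha_k^2\big(u_{k-1}^{-1/2}-u_k^{-1/2}\big)^2\le\frac{u_{k-1}}{(1+\sqrt{t_k})^2}\le\frac{(u_{k-1}u_k)^{1/2}}4\le\frac{u_{k-1}+u_k}8 .$$
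By symmetry, the excess for $\beta_k^2/(1-u)$ is at most $(2-u_{k-1}-u_k)/8$. The two bounds add up to $\frac14$. ∎

For the lower bound define, for $N\ge0$ and $S>0$,
$$h(N,S)=\max_{0<t\le1}\{(1-t)N+\sqrt t\,S\}=\begin{cases}N+S^2/(4N),&S\le2N,\\ S,&S\ge2N.\end{cases}$$
We have
$$h^2\ge N^2+\tfrac12S^2\qquad\text{and}\qquad h^2\ge\tfrac34(N^2+S^2). \tag{7}$$
Both inequalities are immediate when $S\ge2N$. When $S\le2N$, the two differences are $S^4/(16N^2)$ and $(N/2-S^2/(4N))^2$.

**Lemma 3**

For every $Z$ and every $u\in(0,1)$, there is a demand error $X$ with at most three values such that, for all $y$,
$$E(X+Z-y)^+\ge h\big(L(u),\sigma w(u)^{1/2}\big)-uy.$$

*Proof*

Let $X$ take the values
$$x_+=\sigma\Big[\frac{1-u}{tu}\Big]^{1/2},\qquad 0,\qquad x_-=-\sigma\Big[\frac{u}{t(1-u)}\Big]^{1/2}$$
with probabilities $tu$, $1-t$ and $t(1-u)$. Its mean is zero and its variance is $\sigma^2$. By (3) and $EZ=0$,
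$$E(X+Z-y)^+\ge tu(x_+-y)+(1-t)(L(u)-uy)=(1-t)L(u)+\sigma[t\,w(u)]^{1/2}-uy.$$
Choose the best $t$. ∎

Our extremal examples have $Z$ uniform on $[-a,a]$, for which $L=aw$. Letting $u$ range over all real numbers in (3) gives $E(x+Z-y)^+\le(x+a-y)^2/(4a)$. Hence, for this $Z$,
$$v(y)\le\frac{\sigma^2+(a-y)^2}{4a}. \tag{8}$$

**Proposition 1**

The following hold for all $y$. They also hold with $V$ and $B$ in place of $v$ and $b$.

(a) For every yield and every $s\ge\sigma^2/2$, $\ b(y,s)\le(2s/\sigma^2)\,v(y)$.

(b) If $Y$ has a log-concave density, then $v(y)\le b(y,\sigma^2)\le2v(y)$.

(c) If $Y$ is discrete log-concave, then $v(y)\le b(y,\sigma^2+\frac14)\le\big(2+\frac1{2\sigma^2}\big)v(y)$.

In the shortage bound (b), the factor 2 cannot be reduced.

*Proof*

By Lemma 3 and (7), $b(y,s)$ is at most the worst-case shortage for demand variance $2s$. Take a demand error of variance $2s$ and, independently, replace it by zero with probability $1-\sigma^2/(2s)$. The new error has variance $\sigma^2$. Since $x^+$ and $\ell(x)$ are non-negative, it retains at least the fraction $\sigma^2/(2s)$ of the expected shortage and of the expected cost. This proves (a). Parts (b) and (c) follow from (a) and Lemmas 1 and 2.

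For sharpness, let $Z$ be uniform on $[-a,a]$, take $y=a$, and let $a\to\infty$. By (8), $v(a)\le\sigma^2/(4a)$. Taking $u=a^{-3/2}$ in (4) gives
$$b(a,\sigma^2)\ge[a^2w(u)^2+\sigma^2w(u)]^{1/2}-aw(u)-au^2=(1+o(1))\frac{\sigma^2}{2a}.\qquad∎$$

## THE ADDITIVE YIELD CASE

Suppose that the distribution of $Z$ does not depend on the order, so that the decision is the real number $y$. Let $V^*=\min_yV(y)$.

Without demand risk, the optimal safety stock and its cost are
$$y_N=z(\varepsilon),\qquad N=(m+d)L(\varepsilon).$$
Without yield risk, Scarf's rule gives
$$y_S=\theta\sigma,\qquad S=\sigma(md)^{1/2}=(m+d)\sigma w(\varepsilon)^{1/2},$$
where $\theta=\frac12\{(m/d)^{1/2}-(d/m)^{1/2}\}$. We combine the two safety stocks into
$$y^\circ=\frac{N\,y_N+S\,y_S}{(N^2+S^2)^{1/2}}. \tag{9}$$

**Proposition 2**

(a) For every additive error,
$$V^*\ge h(N,S)\ge\tfrac{\sqrt3}{2}(N^2+S^2)^{1/2}.$$
For all $m$ and $d$, the first inequality is an equality when $Z$ is uniform, and the second when $S=\sqrt2N$.

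(b) If $Z$ has a log-concave density, then
$$V(y^\circ)\le(N^2+S^2)^{1/2}\le\tfrac2{\sqrt3}V^*. \tag{10}$$

*Proof*

The inequalities in (a) are Lemma 3 with $u=\varepsilon$, and (7). Let $Z$ be uniform on $[-a,a]$. Then (8) at $y_N=a(1-2\varepsilon)$ gives $V^*\le N+S^2/(4N)$, which settles the case $S\le2N$. If $S>2N$, enlarge $a$ until $N=S/2$. By (3) this cannot decrease $V$, so $V^*\le S$.

For (b), consider
$$H(u)=[L(u)^2+\sigma^2w(u)]^{1/2}=[w(u)(\sigma^2+\psi(u))]^{1/2}.$$
By Lemma 2, $H$ is the geometric mean of two non-negative concave functions, so it is concave. Differentiation gives $H'(\varepsilon)=y^\circ$. Therefore $b(y^\circ,\sigma^2)=H(\varepsilon)-\varepsilon y^\circ$, and Proposition 1 yields
$$V(y^\circ)\le(m+d)H(\varepsilon)=(N^2+S^2)^{1/2}.\qquad∎$$

Optimizing (2) gives the guarantee $(md\operatorname{Var}Z+S^2)^{1/2}$. Thus (10) replaces Scarf's worst-case cost for the yield by its actual newsboy cost. No order and no analysis can lower the new guarantee by more than 13.4%.

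**Remark 1**

Log-concavity cannot simply be dropped from (b). Let $m=3$ and $d=1$, and let $Z=\pm1$ and $X=\pm\sigma$ with equal probabilities. Every $y$ costs at least $(1+\sigma-y)+y=1+\sigma$. For $0<\sigma<1$ this exceeds $(N^2+S^2)^{1/2}=(1+3\sigma^2)^{1/2}$.

**Remark 2**

The smallest demand used in the proof of (a) is $\mu-\max(2N,S)/m$. Hence Proposition 2 remains true over non-negative demands whenever $\max(2N,S)\le m\mu$. For $N=0$ this is Scarf's condition $m/d\ge\sigma^2/\mu^2$.

## CONDITIONING ON THE YIELD

Let $k(x)=\frac12\{(\sigma^2+x^2)^{1/2}+x\}$. Scarf's bound[1,2] says that $E(X+x)^+\le k(x)$. Applying it for each value of the yield gives
$$V(y)\le C(y)=(m+d)Ek(Z-y)+dy.$$
Since
$$E\{[\sigma^2+(Z-y)^2]^{1/2}\}\le[\sigma^2+\operatorname{Var}Z+y^2]^{1/2},$$
this bound is always at least as good as the one obtained from (2). For additive errors it is nearly optimal, with no assumption on the shape of their distribution.

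**Proposition 3**

Let $\kappa=1.1996\ldots$ be the positive root of $\kappa\tanh\kappa=1$. For every additive error,
$$V^*\le\min_yC(y)\le\kappa V^*.$$
For all $m$ and $d$, the second inequality is an equality when $Z$ is uniform and $2N=S\sinh\kappa$.

*Proof*

Scale the costs so that $m+d=1$, and write $w_0=w(\varepsilon)$.

*Step 1. Uniform errors.* Let $Z_a$ be uniform on $[-a,a]$. Its conditional bound at safety stock $q$ is
$$C_a(q)=\frac1{4a}\int_{q-a}^{q+a}\{(\sigma^2+x^2)^{1/2}-(1-2\varepsilon)x\}\,dx .$$
Define $\gamma$ by $\tanh\gamma=1-2\varepsilon$, so that $\cosh\gamma=1/(2\sqrt{w_0})$. Define $t>0$ by $a=\sigma\cosh\gamma\sinh t$, and take $q=\sigma\sinh\gamma\cosh t$.

Under the substitution $x=\sigma\sinh(\gamma+\eta)$, the range becomes $-t\le\eta\le t$ and the expression in braces becomes $2\sigma\sqrt{w_0}\cosh\eta$. This has the same value at both ends, so $q$ minimizes the convex function $C_a$. We find
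$$\min C_a=\sigma\sqrt{w_0}\,\frac{t+\sinh t\cosh t}{2\sinh t},\qquad aw_0+\frac{\sigma^2}{4a}=\sigma\sqrt{w_0}\,\frac{\cosh^2t}{2\sinh t}.$$
The ratio of these quantities is $\tanh t+t/\cosh^2t$, with derivative $2(1-t\tanh t)/\cosh^2t$. Its maximum is at $t=\kappa$ and equals $\kappa$. Thus, for all $a>0$,
$$\min C_a\le\kappa\Big(aw_0+\frac{\sigma^2}{4a}\Big). \tag{11}$$
At $t=\kappa$ we have $2N=S\sinh\kappa>S$. The bracket in (11) then equals $V^*$, by Proposition 2(a). This proves the statement about equality.

*Step 2. A quadratic majorant.* Now let $Z$ be arbitrary and let $y$ minimize $V$. By (3),
$$g(x):=E\ell(x+Z-y)=\max_{0\le u\le1}\{L(u)+(u-\varepsilon)(x-y)\}. \tag{12}$$
We use the usual duality argument for moment problems[13]. The supremum of $Eg(X)$, as a function of the prescribed pair $(EX,EX^2)$, is finite and concave. It therefore has a supporting plane at the interior point $(0,\sigma^2)$. Evaluating this plane at point masses gives a polynomial $P\ge g$, of degree at most two, with $EP(X)=V^*$ for every demand error $X$.

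Since $g$ tends to infinity in both directions, $P(x)=A+(x-x_0)^2/(4a)$ for some $a>0$. Consequently
$$V^*\ge A+\frac{\sigma^2}{4a}. \tag{13}$$

*Step 3. Comparison with $Z_a$.* By (12),
$$L(u)\le\min_x\{P(x)-(u-\varepsilon)(x-y)\}=A-(u-\varepsilon)(x_0-y)-a(u-\varepsilon)^2.$$
The right side equals $aw(u)+\delta+\lambda(u-\varepsilon)$ for $\delta=A-aw_0$ and some $\lambda$. Both $L$ and $w$ vanish at $0$ and $1$. The affine function $\delta+\lambda(u-\varepsilon)$ is therefore non-negative at both ends, and so $\delta\ge0$. Using (3) again, we obtain for all $x$ and $q$
$$E\ell(x+Z-q-\lambda)\le\delta+E\ell(x+Z_a-q). \tag{14}$$

Let $T$ be independent of $Z$ and $Z_a$, with $(1-u)$-quantile $\sigma(1-2u)/(2w(u)^{1/2})$. This is the Student distribution known to underlie Scarf's bound[14]. It is integrable with mean zero, and (3) and (5) give $E(T+x)^+=k(x)$.

Putting $x=T$ in (14) and taking expectations yields $C(q+\lambda)\le\delta+C_a(q)$. By (11), (13) and $\delta\ge0$,
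$$\min C\le\delta+\kappa\Big(aw_0+\frac{\sigma^2}{4a}\Big)\le\kappa\Big(A+\frac{\sigma^2}{4a}\Big)\le\kappa V^*.\qquad∎$$

## THE PROPORTIONAL YIELD CASE

Suppose that an order of size $Q\ge0$ yields $Q\xi$, where $\xi\ge0$ has a log-concave density. Both $y$ and $Z$ now depend on $Q$. Write $V_Q$ for the worst-case cost and $B_Q$ for the bound $B(y,\sigma^2)$.

**Proposition 4**

For log-concave proportional yields with $m/d\ge\sigma^2/\mu^2$,
$$\min_QV_Q\le\min_QB_Q\le\sqrt2\,\min_QV_Q .$$
No smaller constant holds over this class of problems.

*Proof*

The first inequality is Proposition 1(b). Let $F(\mu,\sigma)=\min_QV_Q$, defined for all real $\mu$. The cost $V_Q$ is the supremum of $E\ell(\mu+\sigma X_0-Q\xi)$ over all $X_0$ with mean zero and variance one. It is jointly convex and positively homogeneous in $(Q,\mu,\sigma)$, so $F$ is convex and positively homogeneous.

Jensen's inequality in $\xi$ and Scarf's result give $F\ge S$. Equality holds at $\mu=-y_S$, with $Q=0$. Hence $F(\cdot,\sigma)$ is non-decreasing on $[-y_S,\infty)$. Our assumption gives $-y_S\le\frac\sigma2(d/m)^{1/2}\le\mu/2$. Proposition 1(a), applied with demand variance $2\sigma^2$, now yields
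$$\min_QB_Q\le F(\mu,\sqrt2\sigma)=\sqrt2F(\mu/\sqrt2,\sigma)\le\sqrt2F(\mu,\sigma).$$

For sharpness, let $\xi$ be uniform on $[0,1]$ and $m+d=1$. Put $a=Q/2$, so that $y=a-\mu$. By (8), $V_Q\le\varepsilon a+(\mu^2+\sigma^2)/(4a)$. Therefore
$$\min_QV_Q\le[\varepsilon(\mu^2+\sigma^2)]^{1/2}.$$
In (4) take $u=\varepsilon^{3/4}$, and write $w=w(u)$ and $e=u-\varepsilon$. Then $0\le e\le w$, and for every $Q$,
$$B_Q\ge(a^2w^2+\sigma^2w)^{1/2}-ae\ge\sigma\big[w(1-e^2/w^2)\big]^{1/2}=\sigma\big[(\varepsilon-u^2)(1+e/w)\big]^{1/2}.$$
As $\varepsilon\to0$, the last expression is asymptotic to $\sigma(2\varepsilon)^{1/2}$, and the assumption on $m/d$ eventually holds. The ratio of the two minima thus has lower limit at least $\sqrt2\,\sigma/(\mu^2+\sigma^2)^{1/2}$. Finally let $\mu/\sigma\to0$. ∎

## THE BINOMIAL YIELD CASE

We return to the model of [2]. The order $Q$ is a non-negative integer, and the units are independently good with probability $\rho\in(0,1)$. Put $\bar\rho=1-\rho$ and $\tau^2=\mu\bar\rho$, and again write $V_Q$ for the worst-case cost. Let $\zeta$ be a standard normal variable with distribution function $\Phi$.

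Let $y^*$ be the root of
$$\frac yR\Big\{2\Phi\Big(\frac R\tau\Big)-1\Big\}=\frac{m-d}{m+d},\qquad R=(\sigma^2+y^2)^{1/2}. \tag{15}$$
The left side increases strictly from $-1$ to $1$, so the root is unique. Without the factor in braces, (15) is Scarf's rule.

**Proposition 5**

(a) For all parameter values, an order that minimizes $B(\rho Q-\mu,\sigma^2+\frac14)$, computed from the binomial yield of $Q$ units, has worst-case cost at most $\big(2+\frac1{2\sigma^2}\big)\min_QV_Q$.

(b) Let $Q^*$ be an integer nearest to $(\mu+y^*)^+/\rho$. As $\tau\to\infty$,
$$V_{Q^*}=(1+O(1/\tau))\min_QV_Q,$$
where the implied constant depends only on $m/d$.

*Proof*

Part (a) follows from Proposition 1(c).

For (b), we first solve the additive problem with $Z=\tau\zeta$. The function $f(x)=E|x+\tau\zeta|$ is even. Its derivative $2\Phi(x/\tau)-1$ vanishes at zero and is concave on $[0,\infty)$. Hence $f'(x)/x$ is non-increasing for $x>0$, and $f$ is a concave function of $x^2$.

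Jensen's inequality gives $Ef(X-y)\le f(R)$, with equality for Scarf's two-point distribution on $y\pm R$. (This is a two-point property of the kind studied in [7].) The worst-case cost for the normal error is therefore
$$W(y)=\frac{m+d}2f(R)-\frac{m-d}2\,y. \tag{16}$$
This function is convex, and (15) says that $W'(y^*)=0$.

Goldstein[15] proved the following for a sum of independent copies of a centred variable $\chi$ with a finite third moment. Replacing the sum by a centred normal variable of the same variance changes the expectation of a 1-Lipschitz function by at most $E|\chi|^3/E\chi^2$. For a centred Bernoulli variable this ratio is $\rho^2+\bar\rho^2\le1$.

With $y=\rho Q-\mu$, the yield has standard deviation $(\tau^2+\bar\rho y)^{1/2}$, which differs from $\tau$ by at most $|y|/\tau$. Since $\ell(x)=\frac{m+d}2|x|+\frac{m-d}2x$, we obtain
$$|V_Q-W(y)|\le\frac{m+d}2\Big(1+\frac{|y|}\tau\Big).$$
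Also $W(y)\ge\min(m,d)\max\{|y|,\tau(2/\pi)^{1/2}\}$. Thus, uniformly in $Q$, $\sigma$ and $\rho$,
$$V_Q=(1+O(1/\tau))\,W(\rho Q-\mu). \tag{17}$$
Over $y\ge-\mu$, the minimum of $W$ is at $(\mu+y^*)^+-\mu$. Since $W$ has Lipschitz constant $\max(m,d)$, rounding adds a relative error $O(1/\tau)$. ∎

The Gallego–Moon order $Q^{GM}$, equation (13) of [2], is given by
$$\rho Q^{GM}-\mu=-\bar\rho/2+\theta\,[\sigma^2+\tau^2-\bar\rho^2/4]^{1/2},$$
which we round to an integer order. Fix $\rho$ and $r=m/d\ge1$, and let $\tau\to\infty$ with $\nu=\sigma/\tau$ fixed. Define
$$\Lambda(r)=\sup_{\nu>0}\ \lim_{\tau\to\infty}\frac{V_{Q^{GM}}}{\min_QV_Q}.$$

**Proposition 6**

As $r\to\infty$,
$$\Lambda(r)=(1+o(1))\Big[\frac r{8\ln r}\Big]^{1/2}.$$

*Proof*

Since $r\ge1$, we have $y^*\ge0$. By (17) and scaling, the limit exists and equals $W(y_G)/\min W$, computed with $\tau=1$, $\sigma=\nu$ and $y_G=\theta(1+\nu^2)^{1/2}$. Take $d=1$. Then $\theta\sim\sqrt r/2$ and $S=\nu\sqrt r$, and the normal tail estimate gives $N\sim y_N\sim(2\ln r)^{1/2}$. We must show that $\Lambda(r)\sim\theta/N$.

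By (1), $W(y_G)\ge y_G\ge\theta$. By (10), $\min W\le(N^2+S^2)^{1/2}$, which tends to $N$ as $\nu\to0$. Hence $\Lambda(r)\ge\theta/N$.

Conversely, $\min W\ge\max(N,S)$ by Proposition 2(a). If $\nu\ge r^{-1/4}$, then (2) gives $W(y_G)\le[r(1+\nu^2)]^{1/2}$. The ratio is then at most $(1+\sqrt r)^{1/2}=o(\theta/N)$.

If $\nu<r^{-1/4}$, put $x=y_G-y_S$, so that $x=(1+o(1))\theta$ uniformly in $\nu$. Since $\ell$ is subadditive,
$$W(y_G)\le S+E\ell(\zeta-x)\le r^{1/4}+x+(r+1)E(\zeta-x)^+=(1+o(1))\theta.$$
The ratio is then at most $(1+o(1))\theta/N$. ∎

**Example 1**

The table compares the rules in the normal limit (16), with $d=\tau=1$.

| | $m=9,\ \sigma=1$ | $m=99,\ \sigma=0.1$ |
|---|---|---|
| Lower bound $h(N,S)$ | 3.04 | 2.76 |
| Minimax cost | 3.15 | 2.77 |
| Worst-case cost of order (9) | 3.17 | 2.77 |
| Worst-case cost of the Gallego–Moon order | 3.19 | 5.00 |
| Guarantee $(N^2+S^2)^{1/2}$ | 3.48 | 2.84 |
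| Gallego–Moon guarantee | 4.24 | 10.00 |

In the first column the Gallego–Moon order is good, but its guarantee is 35% above the minimax cost. In the second, where the yield is much more variable than the demand and shortages are expensive, the order itself costs about 80% too much.

## CONCLUDING REMARKS

For additive log-concave errors, the costs of demand risk and yield risk combine as the root of a sum of squares, up to a factor between $\sqrt3/2$ and 1. For arbitrary additive errors, conditioning on the yield comes within 20% of the minimax cost. In both cases the uniform distribution shows that the constant is the best possible.

Our sharpness statements concern the cost bounds. The orders that minimize these bounds inherit the same guarantees, but Example 1 suggests that they may do considerably better, and their exact worst-case ratios remain open. We also do not know the best constant in Proposition 5(a), or the sharp constants over non-negative demands outside the range of Remark 2.
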